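# A Noise-Blind Restoration Network Has No Implicit Regularizer Unless the Prior Is Spherical

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-trained restoration networks can serve as priors for inverse problems. The deep restoration prior (DRP) method of Hu et al. supports this use by identifying a regularizer implicit in the network. Its theory concerns a network that is optimal at one noise level, while its experiments use a network trained over a range of levels. We ask for which image distributions a regularizer still exists. For every bounded image distribution and for the usual laws of the noise level, we prove that one exists if and only if the degraded image is spherically symmetric. We then construct least-squares problems on which DRP with the exact noise-blind estimator fails to converge, for every step size and almost every initialization. Finally, we show that convergence returns when the measurements are imposed as a constraint.

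## 1 Introduction

Imaging inverse problems are often solved by alternating between a measurement model and a network trained for a simpler task. When the network is the *minimum mean-squared error (MMSE)* Gaussian denoiser, Tweedie's formula makes its residual a gradient, and the iteration becomes an optimization method. Hu et al. [1] extended this picture to general restoration operators, such as super-resolution networks. They proved that the fixed points of their *deep restoration prior (DRP)* method are stationary for a data-fidelity term plus an explicit regularizer.

That regularizer depends on the noise level $\sigma$ used in training. The super-resolution network of [1, Section 5.1], however, is trained with $\sigma$ drawn at random from $[0,10/255]$, and DRP never passes it a value of $\sigma$. We call such a network *noise-blind*. One might expect the theory to survive with a suitably averaged regularizer.

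We show that it survives only when the degraded image is spherically symmetric. In particular, a nonzero correlation between two low-resolution pixels rules out every regularizer, even for a perfectly trained network. We also show that convergence itself can be lost, and we identify a form of DRP that keeps it.

The proofs are collected in the appendix.

## 2 Background

**Networks as Priors.** Plug-and-play priors [2] and regularization by denoising [3] use a denoiser in place of a regularizer. A residual can be a gradient only if its Jacobian is symmetric, which practical denoisers violate [4]. The Gaussian MMSE denoiser has this symmetry [5], and convergence results rely on it both at a fixed noise level [1, 6] and under annealing [7].

**Blind Denoisers.** Training one network over many noise levels is common [8, 9]. Sahraee-Ardakan et al. [10] write the optimal blind field as a preconditioned gradient plus a correction, and study limits in which the correction disappears.

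**Non-Gaussian Kernels.** A blind estimator is an MMSE estimator for a Gaussian scale mixture, so its residual is a mean-shift field [11]. Two results are closest to ours. Gribonval and Nikolova [12] show that, among multivariate additive noise models, essentially only white Gaussian noise makes the MMSE estimator a proximal operator for *every* prior. Franz et al. [13] show that normalized mean-shift fields of non-Gaussian kernels are in general not gradients. These results provide some prior for which the property fails. They do not decide whether it fails for a given prior.

Our question also resembles symmetry problems for stationary isothermic surfaces [14] and stationary active scalars [15]. Those works use geometric and symmetrization arguments. Ours uses complex analysis, drawing on Stein factorization [16] and Pólya's argument on the growth of compositions [17].

**Our contribution.** (1) We determine exactly which bounded priors give a noise-blind MMSE operator an implicit regularizer. To our knowledge this is new even for denoisers. (2) We prove that exact noise-blind estimation can make DRP non-convergent on a strongly convex least-squares term. (3) We adapt the classical mean-shift ascent argument to prove convergence of constrained DRP, allowing singular $H^\top H$.

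## 3 DRP with a Noise-Blind Prior

The restoration operator $\mathsf R(s)=\mathbb E[x\mid s]$ is the MMSE estimator for

$$s=Hx+\sigma \mathbf n,\qquad H\in\mathbb R^{d\times n},\quad \mathbf n\sim\mathcal N(0,I),\tag{1}$$

where $x$, $\sigma$ and $\mathbf n$ are independent. Given a data-fidelity term $g$, the method of [1] is as follows.

> **Algorithm 1 (DRP).** Choose $x^0\in\mathbb R^n$ and $\gamma,\tau>0$. For $k=1,2,\dots$:
>
> 1. $z^k\leftarrow x^{k-1}-\gamma\tau\,\big(x^{k-1}-\mathsf R(Hx^{k-1})\big)$
> 2. $x^k\leftarrow$ a minimizer of $\tfrac12|H(x-z^k)|^2+\gamma g(x)$

The network enters only through the residual $V(s)=s-H\mathsf R(s)$. For convex differentiable $g$, the fixed points are the solutions of

$$\nabla g(x)+\tau H^\top V(Hx)=0.\tag{2}$$

Let $\mu$ be the law of $u=Hx$, let $\omega$ be the law of $t=\sigma^2$, and let $\mathcal N_t$ be the density of $\mathcal N(0,tI)$. Define

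$$p(s)=\iint \mathcal N_t(s-u)\,d\omega\,d\mu,\qquad q(s)=\iint t\,\mathcal N_t(s-u)\,d\omega\,d\mu.\tag{3}$$

Since $t\nabla\mathcal N_t(z)=-z\,\mathcal N_t(z)$, we have

$$V=-\nabla q/p.\tag{4}$$

This is the shadow-kernel identity of Cheng [11], also used in [13]. For constant $\sigma$ it gives the regularizer $-\tau\sigma^2\log p(Hx)$ of [1].

## 4 Analysis of Noise-Blind DRP

We first characterize the existence of a regularizer and then turn to the iterates.

**Assumption 1.** *The image $x$ is bounded, and $H$ has full row rank $d\ge2$.*

This covers denoising and downsampling. No density is required, so finite training sets and manifold priors are included. The case $d=1$ is excluded because every continuous field on the line is a gradient.

**Assumption 2.** *The noise level $\sigma$ is not constant, and either (a) it is uniform on $[0,\bar\sigma]$, or (b) its support is a compact interval or a finite set in $(0,\infty)$.*

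Case (a) is our reading of the training procedure in [1]. Case (b) allows arbitrary weights. We write $T$ for the largest value of $\sigma^2$.

Let $\mathcal O=\mathbb R^d$ in case (b), and let $\mathcal O$ be the unbounded component of $\mathbb R^d\setminus\operatorname{supp}\mu$ in case (a). The functions $p$, $q$ and $V$ are real analytic on $\mathcal O$.

**Theorem 1.** *Under Assumptions 1–2, the following are equivalent.*

1. *There is a locally Lipschitz $h$ with $\nabla h(x)=\tau H^\top V(Hx)$ for almost every $x$.*
2. *The Jacobian of $V$ is symmetric on a subset of $\mathcal O$ of positive measure.*
3. *The law of $Hx$ is invariant under all rotations about some point.*

The theorem excludes every differentiable regularizer, whatever its form. Suppose that all fixed points of DRP are stationary for $g+h$ whenever $g(x)=\frac12|x-y|^2$. By (2), any $x$ with $Hx\in\mathcal O$ is a fixed point for $y=x+\tau H^\top V(Hx)$. Hence $\nabla h(x)=\tau H^\top V(Hx)$ there, which implies statement 2. The covariance of $Hx$ must then be a multiple of the identity.

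An iteration without an objective might still converge. The next result shows that DRP need not.

**Theorem 2.** *Let $H$ have full row rank $d\geq2$ and let $\sigma$ satisfy Assumption 2. There exist a bounded prior with a density, an invertible $A$, a vector $y$ and $\tau>0$ with the following properties for $g(x)=\frac12|Ax-y|^2$. DRP has exactly one fixed point. For every $\gamma>0$ and almost every $x^0$,*

$$|x^k-x^{k-1}|\not\to0 .$$

*The iterates are bounded when $\gamma\tau\le2$.*

For $H=I$, the same prior and any single noise level, the analysis in [1] gives $|x^k-x^{k-1}|\to0$ for small steps. The failure is therefore caused by mixing the noise levels.

By (4), $V$ has the direction of $-\nabla\log q$, with the variable weight $q/p=\mathbb E[\sigma^2\mid s]$. This weight does not affect stationarity under a constraint.

**Theorem 3.** *Suppose Assumptions 1–2 hold and, in case (a), that $\mu$ has a bounded density. Let $g$ be the indicator of a compact convex set $\mathcal C\ni x^0$, let $0<\gamma\tau<2$, and put $h(x)=-\log q(Hx)$. Then $h(x^k)$ is nonincreasing, and for every $m\ge1$*

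$$\frac1m\sum_{k=1}^m|H(x^k-x^{k-1})|^2\le\frac{2\gamma\tau T}{2-\gamma\tau}\cdot\frac{h(x^0)-\min_{\mathcal C}h}{m}.$$

*Every limit point $x^*$ satisfies $0\in\partial g(x^*)+\nabla h(x^*)$.*

A natural choice is $\mathcal C=\{x\in[0,1]^n:|Ax-y|\le\delta\}$. Constraints of this kind were used with denoisers in [18]. Theorem 3 needs no Lipschitz constant and allows the singular $H^\top H$ of super-resolution.

## 5 Conclusion

Training over a range of noise levels removes the implicit regularizer of an MMSE restoration operator for every bounded prior whose degraded image is not spherically symmetric. It can also prevent DRP from converging. The residual still points along a gradient, and this suffices when the measurements are imposed as a constraint.

## Limitations

Our results concern exact MMSE operators, and we report no experiments. Theorem 1 does not measure the asymmetry of the Jacobian, which may be small near the data. It does not cover unbounded priors or every law of $\sigma$, and in case (a) it locates the asymmetry only in $\mathcal O$. Theorem 2 uses a constructed prior and does not predict failure on natural images.

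## Appendix A. Theoretical Analysis of Noise-Blind DRP

Positive constants $c,C$ may change from line to line.

### A.1 Proof of Theorem 1

If statement 1 holds, then $h$ is smooth on $H^{-1}\mathcal O$, so $H^\top DV\,H$ is symmetric there. Since $H$ is onto, statement 2 follows.

If statement 3 holds with centre $u_0$, then $V(s)=\lambda(|s-u_0|)\frac{s-u_0}{|s-u_0|}$ almost everywhere, with $\lambda$ locally bounded. The function $h(x)=\tau\int_0^{|Hx-u_0|}\lambda$ gives statement 1.

Now assume statement 2. By (4) and analyticity,

$$dp\wedge dq=0\quad\text{on }\mathcal O.\tag{5}$$

We may assume that $\mu$ is not a point mass. We will show that the level sets of $q$ are analytic at infinity (Lemma 3), and then that they are concentric spheres (Lemma 4).

**Notation.** Write

$$K(r)=\int t(2\pi t)^{-d/2}e^{-r/t}\,d\omega(t)=\int e^{-\beta r}\,d\nu(\beta),$$

where $\nu$ is a positive measure whose support starts at $\beta_1=1/T$. With $r_u=\frac12|s-u|^2$ and $Z_\beta=\int e^{-\beta r_u}d\mu$,

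$$q=\int K(r_u)\,d\mu=\int Z_\beta\,d\nu,\qquad p=-\int K'(r_u)\,d\mu=\int\beta Z_\beta\,d\nu .$$

As $r\to\infty$, the normalized measure $e^{-\beta r}d\nu$ concentrates at $\beta_1$. Hence $K(r+z)/K(r)$ and $K'(r+z)/K'(r)$ tend to $e^{-\beta_1z}$, locally uniformly in $z\in\mathbb C$. Likewise, as real $s\to\infty$,

$$p/q\to\beta_1,\qquad \log q\sim-\beta_1|s|^2/2,\qquad |\nabla p|+|\nabla q|=O(e^{-c|s|^2}).\tag{6}$$

In case (b), $K$ is entire of exponential type. In case (a), $d\nu=c\,\beta^{b-1}d\beta$ on $[\beta_1,\infty)$, where $b=(d-3)/2$. The series for the incomplete gamma function then gives

$$K(r)=c_0r^{-b}+E(r)\quad(d\ne3),\qquad K(r)=c_0\log r+E(r)\quad(d=3),\tag{7}$$

with $c_0\neq0$ real and $E$ entire of exponential type.

We use inverted complex coordinates. For $\zeta\in\mathbb C^d$ put $\xi=\sum_i\zeta_i^2$ and $s=\zeta/\xi$. Then $r_u$ continues as

$$r_u=\frac{\ell_u}{2\xi},\qquad \ell_u=1-2u\cdot\zeta+|u|^2\xi .$$

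Fix a ball $B$ about $0\in\mathbb C^d$ on which $|\xi|\le\frac14$ and $|\ell_u-1|\le\frac12$ for all $u\in\operatorname{supp}\mu$. Let $\Omega=B\setminus\{\xi=0\}$. Its real points correspond to the exterior of a ball in the variable $s$.

The set $\Omega$ is connected and has abelian fundamental group. Indeed, it is homotopy equivalent to $\{\xi\ne0\}$. For $d=2$ this is $(\mathbb C^*)^2$. For $d\geq3$ it fibres over $\mathbb C^*$ with simply connected fibre $\{\xi=1\}\simeq S^{d-1}$.

We use two classical facts.

- **(W)** If a nonconstant entire $f$ has a finite limit along a path to infinity, then $\log\max_{|z|=\lambda}|f|\ge c\sqrt\lambda$ for large $\lambda$. This is the Denjoy–Carleman–Ahlfors theorem for one asymptotic value.
- **(H)** A function that is holomorphic for large $\rho\in\mathbb C$, has order less than two, and is $O(e^{-c\rho^2})$ on the positive axis vanishes identically. This follows from Hadamard's minimum modulus theorem, after writing the function as an entire function times one meromorphic at infinity.

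**Lemma 1.** *There are no functions $f_1,f_2$ holomorphic near $0$ and $v(s)\to0$ such that $p=f_1(v)$ and $q=f_2(v)$ for all large real $s$.*

*Proof.* Otherwise each of the positive functions $q$ and $p-\beta_1q$ is a positive power of $v$ times a nonvanishing holomorphic function of $v$. Therefore, for some $\alpha,c_1>0$,

$$p-\beta_1q=c_1q^\alpha\big(1+O(e^{-c|s|^2})\big).$$

The left side equals $\int(\beta-\beta_1)Z_\beta\,d\nu$. Its logarithm is asymptotic to $-\beta_2|s|^2/2$, where $\beta_2=\inf(\operatorname{supp}\nu\setminus\{\beta_1\})$. Thus $\alpha=\beta_2/\beta_1$. Also $\alpha>1$, because $p/q\to\beta_1$. This is impossible if the support of $\nu$ is an interval.

If the support is finite, we obtain $Z_{\beta_2}=c_2Z_{\beta_1}^\alpha(1+O(e^{-c|s|^2}))$. Take $u_0\in\operatorname{supp}\mu$ of maximal norm and $s=\rho u_0$ with $\rho\ge1$. Then

$$r_u-r_{u_0}=\tfrac12|u-u_0|^2+(\rho-1)\,u_0\cdot(u_0-u).$$

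So on $\operatorname{supp}\mu$, the function $e_\rho(u)=e^{-\beta_1(r_u-r_{u_0})}$ lies in $[e^{-C\rho},1]$ and tends to zero for $u\ne u_0$. It satisfies

$$\int e_\rho^\alpha\,d\mu=c_2\Big(\int e_\rho\,d\mu\Big)^\alpha\big(1+O(e^{-c\rho^2})\big).$$

The normalized measure $e_\rho\mu$ concentrates at $u_0$. Hölder's inequality then gives $c_2\,\mu(U)^{\alpha-1}\ge1$ for every neighbourhood $U$ of $u_0$. Hence $m=\mu\{u_0\}>0$.

Write $\int e_\rho\,d\mu=m(1+a_1)$ and $\int e_\rho^\alpha\,d\mu=m(1+a_2)$, so that $0\le a_2\le a_1\to0$. Letting $\rho\to\infty$ gives $c_2=m^{1-\alpha}$, and therefore

$$1+a_1\ge 1+a_2\ge(1+\alpha a_1)\big(1-O(e^{-c\rho^2})\big).$$

Thus $a_1=O(e^{-c\rho^2})$. This contradicts $a_1\ge(1-m)e^{-C\rho}$, since $m<1$. ∎

The next lemma is a form of Stein factorization [16].

**Lemma 2.** *Let $F_1,F_2$ be holomorphic on $\Omega$, with $F_1$ nonconstant and $dF_1\wedge dF_2=0$. Then $F_i=f_i\circ v$, where $v:\Omega\to X$ and $f_i:X\to\mathbb C$ are holomorphic, and $X$ is $\mathbb C$, $\mathbb C^*$, the unit disc, the punctured unit disc, or a bounded annulus.*

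*Proof.* Near any point, choose coordinates $(z,\eta)\in\mathbb C\times\mathbb C^{d-1}$ with $F_1(\cdot,0)$ nonconstant. Then $(F_1,\eta)$ is locally a finite branched cover of a polydisc. Off the branch locus, the branches of $F_2$ do not depend on $\eta$. Their elementary symmetric functions are therefore holomorphic functions of $F_1$ alone. So $F=(F_1,F_2)$ maps locally into an analytic curve, and hence into a unique irreducible germ of it.

Let $X_0$ be the set of these germs, with Puiseux parametrizations as charts. It is Hausdorff, since distinct irreducible germs have representatives meeting in at most one point. Each parametrization is a homeomorphism that is biholomorphic off its centre. Thus $F$ lifts to a continuous, and hence holomorphic and open, map of $\Omega$ onto $X_0$.

So $X_0$ is a connected Riemann surface. It is noncompact because $F_1$ descends to it. Lift further to the cover $X$ of $X_0$ corresponding to the image of $\pi_1(\Omega)$. The noncompact Riemann surfaces with abelian fundamental group are those listed [19, Section IV.6]. ∎

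**Lemma 3.** *There is a function $w=U(\zeta)/\xi$, with $U$ holomorphic near $0$ and $U(0)=1$, such that $dw\wedge dq=0$ for large real $s$.*

*Proof in case (a) with $d$ even.* Put $I=c_0\int r_u^{-b}d\mu$ and $J=bc_0\int r_u^{-b-1}d\mu$. By (7), $q-I$ and $p-J$ are entire in $s$.

Continue (5) from a real $\zeta$ along $e^{i\varphi}\zeta$, $0\le\varphi\le\pi$, and return to $\zeta$ through real points. Along this loop $\xi$ winds once. Since $b$ is a half-integer, $I$ and $J$ change sign. Hence $d(q-2I)\wedge d(p-2J)=0$, which with (5) gives

$$2\,dI\wedge dJ=dI\wedge dp+dq\wedge dJ.$$

On each real ray $s=\rho\theta$, the left side has a convergent Laurent expansion in $1/\rho$, while the right side is $O(e^{-c\rho^2})$. Both sides therefore vanish.

For large $\rho$, the radial derivatives of $I$ and $q$ are nonzero. So $dJ=\chi_1dI$ and $dp=\chi_2dq$. Comparing radial derivatives gives $\chi_1=O(\rho^{-2})$ and $\chi_2\ge\beta_1$, the latter because $K''\geq-\beta_1K'$. The right side above equals $(\chi_2-\chi_1)\,dI\wedge dq$, so $dI\wedge dq=0$. Take $w=\xi^{-1}(\int\ell_u^{-b}d\mu)^{-1/b}$, which is a function of $I$.

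*Proof in the remaining cases.* Now $K'$ is single-valued, so $p$ extends holomorphically to $\Omega$ with

$$|p|\le e^{C/|\xi|}.\tag{8}$$

The function $e^{aq}$ also extends, where $a=1/c_0$ in the logarithmic case of (7) and $a=1$ otherwise. By (5) and Lemma 2, $p=f_1(v)$ and $e^{aq}=f_2(v)$.

*Step 1: we may assume that $v\to\infty$ as real $s\to\infty$.* The cluster set of $v$ in the Riemann sphere is connected. It meets $X$ only in zeros of $f_1$, which are isolated. If it meets $X$, then $v$ converges to a point of $X$, near which $q=a^{-1}\log f_2(v)$. This contradicts Lemma 1.

If $X$ is bounded, then $v$ extends to $B$ by Riemann's theorem. By the open mapping theorem, $v(0)$ is interior to $\overline X$. Since $v(0)\notin X$, the surface $X$ is the punctured disc and $v(0)=0$. If $X$ is $\mathbb C$ or $\mathbb C^*$, the cluster set is a single puncture.

After replacing $v$ by $1/v$ if necessary, $X\subset\mathbb C$ contains a punctured neighbourhood of infinity and $v\to\infty$.

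*Step 2: $f_1$ has an essential singularity at infinity.* Otherwise, since $p\to0$, we have $f_1(v)\sim c_1v^{-m}$ with $m\ge1$ and $c_1\neq0$. Fix a real unit vector $\theta$, and put $s(z)=(\rho+z/\rho)\theta$ for complex $|z|\le2\pi m/\beta_1$. Then $r_u(s(z))=r_u(s(0))+z+O(1/\rho)$. As $\rho\to\infty$, uniformly in $z$,

$$p(s(z))/p(s(0))\to e^{-\beta_1z},\qquad q(s(z))\to0.$$

On each fixed large circle, $|f_1|$ is bounded below. The connected set $\{v(s(z))\}$ therefore eventually lies outside that circle. It follows that $v(s(z))/v(s(0))\to e^{\beta_1z/m}$.

By Hurwitz's theorem, for large $\rho$ the values $v(s(z))$ cover the whole circle of radius $|v(s(0))|$. On these circles $f_2\to1$, so $f_2$ is holomorphic at infinity with value $1$. This contradicts Lemma 1, applied to $1/v$.

*Step 3: $v$ is meromorphic near $0$.* Let $M(\lambda)=\max_{|v|=\lambda}|f_1|$. Write $f_1$ as an entire function plus $O(1/v)$. The entire part is nonconstant and tends to zero along the path $v(\rho\theta)$. By (W), $\log M(\lambda)\ge c\sqrt\lambda$ for large $\lambda$.

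Fix $\zeta\in\Omega\cap\frac12B$. By (8), $|p|\le e^{C/|\xi(\zeta)|}$ on a ball of radius $c|\xi(\zeta)|$ about $\zeta$. Put $\Lambda=|v(\zeta)|+C'|\xi(\zeta)|^{-2}$ with $C'$ large. On that ball, $v$ omits a point of modulus $2\Lambda$ and a point of modulus $4\Lambda$, namely points where $|f_1|$ attains $M$. Schottky's theorem and Cauchy's estimate give

$$|\nabla v|\le C\,\frac{|v|+|\xi|^{-2}}{|\xi|}.$$

Near a nonzero point of the cone $\{\xi=0\}$, use $\xi$ as a coordinate and integrate along its radii. Gronwall's inequality bounds $|v|$ by a power of $1/|\xi|$, so $v$ is meromorphic there.

The punctured cone has at most two components. Hence some $W=\xi^Nv$ is holomorphic on $\frac12B\setminus\{0\}$, and by Hartogs' theorem on $\frac12B$. Take $N$ minimal. Then $N\geq1$, and $W$ does not vanish identically on the cone.

*Step 4: $W(0)\ne0$.* Take a disc transversal to the cone at a nonzero point where $W\neq0$. On it, $v$ has a pole of order $N$. Every value of large modulus $\lambda$ is thus attained at a point with $|\xi|\ge c\lambda^{-1/N}$. By (8), $\log M(\lambda)\le C\lambda^{1/N}$.

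Suppose $W(0)=0$. On the complex line $s=\rho\theta$, the function $v$ then has a pole of order at most $2N-1$ at $\rho=\infty$. Therefore $\log|p(\rho\theta)|\le C|\rho|^{2-1/N}$. This contradicts (H), since $0<p(\rho\theta)\le e^{-c\rho^2}$ for large real $\rho$.

Take $w=(W/W(0))^{1/N}/\xi$. Then $e^{aq}=f_2(W(0)w^N)$, so $dw\wedge dq=0$. ∎

**Lemma 4.** *The measure $\mu$ is invariant under all rotations about some point.*

*Proof.* Replace $w$ by its real part for real $s$. The Taylor series of $U$ gives $w=|s|^2-2u_0\cdot s+O(1)$ for some $u_0\in\mathbb R^d$. Move the origin to $u_0$. Translation acts analytically on $\zeta$ near $0$, so

$$w=|s|^2+\sum_{j\ge0}w_j(s),$$

with $w_j$ homogeneous of degree $-j$. For large $s$, the series converges and can be differentiated termwise.

Suppose that some $w_j$ is not radial, and take the first such $j$. Choose an antisymmetric matrix $L$ and a unit vector $\theta$ with $\kappa=L\theta\cdot\nabla w_j(\theta)>0$. For large $z\in\mathbb R^d$ define

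$$Y(z)=Lz-\frac{Lz\cdot\nabla w(z)}{z\cdot\nabla w(z)}\,z .$$

Multiply $Y$ by a smooth cutoff that vanishes on a large ball and equals one near infinity. Outside that ball, $\nabla w$ and $\nabla q$ are nonzero and $Y\cdot\nabla w=0$. Lemma 3 and (5) give $Y\cdot\nabla q=Y\cdot\nabla p=0$.

The $i$-th derivatives of $Y-Lz$ are bounded and $O(|z|^{-j-1-i})$. Moreover,

$$\theta^\top DY(\rho\theta)\,\theta=\tfrac12(j+1)\kappa\,\rho^{-j-2}+O(\rho^{-j-3}).\tag{9}$$

The same estimates hold for $\mathcal N_t*Y$, uniformly in $0<t\le T$.

For variances $t,t'$ and $u\in\operatorname{supp}\mu$, put $S=t+t'$, $e=s-u$, $\bar Y=\mathcal N_{tt'/S}*Y$, and

$$\Theta(\alpha)=\big[e\cdot\bar Y+(1-\alpha)S\operatorname{div}\bar Y\big](u+\alpha e).$$

This function is symmetric in $t,t'$. Multiplying the two Gaussians and integrating by parts gives

$$\int\mathcal N_t(s-z)\,Y(z)\cdot\nabla\mathcal N_{t'}(z-u)\,dz=-\frac{\mathcal N_S(e)}{S}\,\Theta(t'/S).$$

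Multiply by $t'-t$ and integrate against $d\omega(t')\,d\mu(u)$. The left side vanishes, because $Y\cdot(\nabla q-t\nabla p)=0$. Fubini's theorem applies since $Y$ vanishes near $\operatorname{supp}\mu$. For large $s$, integrating in $t$ and symmetrizing in $t,t'$ yields

$$\iiint\frac{(t-t')^2}{S^2}\,\mathcal N_S(e)\,\langle\Theta'\rangle\,d\omega(t)\,d\omega(t')\,d\mu(u)=0,\tag{10}$$

where $\langle\Theta'\rangle$ is the mean of $\Theta'$ between $t/S$ and $t'/S$.

We have

$$\Theta'(\alpha)=\big[e^\top D\bar Y e-S\operatorname{div}\bar Y+(1-\alpha)S\,e\cdot\nabla\operatorname{div}\bar Y\big](u+\alpha e),$$

to which $Lz$ contributes nothing. Take $s=\rho\theta$ with $\rho$ large. For any fixed $\alpha_0>0$, (9) gives, uniformly for $\alpha\in[\alpha_0,1]$,

$$\Theta'(\alpha)=\tfrac12(j+1)\kappa\,\alpha^{-j-2}\rho^{-j}+O(\rho^{-j-1})\ge c\rho^{-j}.$$

In case (b), the ratios $t/S$ and $t'/S$ are bounded below, and $t\ne t'$ with positive probability. So the integral in (10) is positive.

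In case (a), the pairs with $t,t'\ge T/2$ contribute nonnegatively. Those with $t,t'\ge0.9T$ contribute at least $\exp(-\rho^2/(3.6T)-C\rho)$. The pairs with $\min(t,t')<T/2$ have $S\le1.5T$ and $|\Theta'|\le C\rho^2$, so they contribute at most $\exp(-\rho^2/(3T)+C\rho)$ in absolute value. The integral is again positive.

This contradiction shows that $w$ is radial. Hence $q$ is radial outside a ball.

Finally, let $\mu'$ be $\mu$ minus any rotated copy of $\mu$. Then $\mu'*\int t\mathcal N_t\,d\omega$ is integrable and compactly supported. Taking its Laplace transform along any real unit vector $\theta$ gives

$$\Big|\int e^{\rho\,\theta\cdot u}\,d\mu'(u)\Big|\int te^{t\rho^2/2}\,d\omega(t)\le Ce^{C\rho}\qquad(\rho>0).$$

The first integral is therefore $O(e^{-c\rho^2})$. It is entire of order at most one in $\rho$, so it vanishes by (H). Thus $\mu'=0$. This proves the lemma and Theorem 1. ∎

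### A.2 Proof of Theorem 2

**Reduction.** Let $x=H^+u+u'$, where $u\sim\mu$ and $u'$ is independent and uniform on the unit ball of $\ker H$. Take $g(x)=\tilde g(Hx)+\frac12|P_{\ker H}x|^2$, with $\tilde g$ a strictly convex quadratic. Up to a constant, this is a least-squares term with invertible $A$. For $k\geq1$ we have $x^k=H^+s^k$, where $s^0=Hx^0$ and

$$s^k=\operatorname{prox}_{\gamma\tilde g}\big(s^{k-1}-\gamma\tau V(s^{k-1})\big).$$

By dilation, it suffices to construct an example with noise variance $\varepsilon t$ for one small $\varepsilon>0$.

**Construction.** Let $\mu$ have density $\phi\propto e^{\psi}\mathbf 1_{\{|s|\le2\}}$, where

$$\psi(s)=a\cdot s+\tfrac12s^\top Qs-|s|^4,\qquad a=\tfrac12(e_1+e_2),\qquad Q=\operatorname{diag}(2,1,\dots,1).$$

Put $m_i=\mathbb E\,t^i$ and $\tau=1/(\varepsilon m_1)$. In $C^3$ on the closed unit ball,

$$p=\phi+\tfrac12\varepsilon m_1\Delta\phi+O(\varepsilon^2),\qquad q/\varepsilon=m_1\phi+\tfrac12\varepsilon m_2\Delta\phi+O(\varepsilon^2).$$

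Let $\chi=\Delta\phi/\phi=\Delta\psi+|\nabla\psi|^2$. Then (4) gives, in $C^2$,

$$\tau V=-\nabla\psi-\frac{\varepsilon}{2m_1}\big[m_2\nabla\chi+(m_2-m_1^2)\chi\nabla\psi\big]+O(\varepsilon^2).\tag{11}$$

Since $\nabla\psi(0)=a$ and $\nabla\chi(0)=2Qa$, the antisymmetric part of $\tau DV(0)$ is $\varepsilon\kappa L+O(\varepsilon^2)$, where

$$L=e_1e_2^\top-e_2e_1^\top,\qquad\kappa=\frac{m_2-m_1^2}{8m_1}>0.$$

Let $P$ project onto the first two coordinates. Define $\tilde g$ by

$$\nabla\tilde g(s)=Q_\varepsilon s-\tau V(0),\qquad Q_\varepsilon=-\operatorname{sym}\big(\tau DV(0)\big)+(I-P)-\varepsilon P.$$

Then $Q_\varepsilon=Q+I-P+O(\varepsilon)$ is positive definite. With $F=\nabla\tilde g+\tau V$ and $M=I+\gamma Q_\varepsilon$, the iteration is $s^k=\Phi(s^{k-1})$, where

$$\Phi(s)=s-\gamma M^{-1}F(s).$$

**The only fixed point is $0$.** For $|s|\le1$, (11) gives

$$F(s)=\big[I-P-\varepsilon P+\varepsilon\kappa L+4|s|^2I\big]s+O\big((\varepsilon^2+\varepsilon|s|)\,|s|\big).$$

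The singular values of the bracket are $\sqrt{(4|s|^2-\varepsilon)^2+\varepsilon^2\kappa^2}$ and, if $d>2$, also $1+4|s|^2$. They are at least $c(\varepsilon+|s|^2)$. Since $\varepsilon|s|\le\sqrt\varepsilon(\varepsilon+|s|^2)$, we get $F(s)\neq0$ for $0<|s|\le1$ and small $\varepsilon$.

For $|s|\ge1$, let $\theta=s/|s|$. Pair the points $u_\pm=z\pm l\theta$, where $z\cdot\theta=|s|$ and $l>0$. They are equidistant from $s$, and $|u_-|<|u_+|$. Since $|z|\geq1$,

$$\psi(u_+)-\psi(u_-)=2l\big[\theta\cdot(a+Qz)-4|s|(|z|^2+l^2)\big]<0.$$

Thus $\phi(u_+)\le\phi(u_-)$. The posterior mean of $\theta\cdot u$ is therefore at most $|s|$, which means $s\cdot V(s)\ge0$. Since $|a|<1$,

$$s\cdot F(s)\ge\big(1-O(\varepsilon)\big)|s|^2-\big(|a|+O(\varepsilon)\big)|s|\ge c|s|^2.$$

Fix such an $\varepsilon$, which does not depend on $\gamma$. If $s^k-s^{k-1}\to0$, then $F(s^k)\to0$, and hence $s^k\to0$.

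**The fixed point is unstable.** The prior is invariant under the reflection $2P-I$, so $J=DF(0)$ and $M$ commute with $P$. On the range of $P$, the symmetric part of $J$ is $-\varepsilon I$. If $Jz=\lambda Mz$ with $z\ne0$ in the complexified range, then $(\operatorname{Re}\lambda)\,z^*Mz=-\varepsilon|z|^2$. So $D\Phi(0)=I-\gamma M^{-1}J$ has two eigenvalues of modulus greater than one, for every $\gamma>0$.

The matrix $D\Phi(0)=M^{-1}(I-\gamma\tau DV(0))$ is invertible, because $-\operatorname{sym}(\tau DV(0))\succ0$. By the centre-stable manifold theorem [20, Theorem III.7], every orbit tending to $0$ eventually lies in a fixed $C^1$ disc of dimension at most $d-2$. As in [21], it remains to show that preimages of null sets under $\Phi$ are null.

**Preimages of null sets.** Let $\mathsf D=H\mathsf R$. Up to an invertible affine map, $\Phi$ equals $\Psi(s)=(1-\gamma\tau)s+\gamma\tau\mathsf D(s)$. This map is continuous. It is real analytic off the sphere $|s|=2$, since convolving a compactly supported function with a kernel that is analytic off the origin creates no new analytic singularities [22, Chapter 8].

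It suffices to show that $\det D\Psi$ does not vanish identically on either side of the sphere, for then $\Psi$ is a local diffeomorphism almost everywhere. Inside, $D\Psi(0)$ is invertible. Outside, by Sard's theorem, it suffices that the image of $\{|s|>2\}$ has interior.

- If $\gamma\tau\neq1$, then $\Psi$ is a bounded perturbation of an invertible linear map. It is onto by Brouwer's theorem, while $\{|s|\le2\}$ has compact image.
- If $\gamma\tau=1$, note that the posterior concentrates at $2s/|s|$ as $|s|\to\infty$. By degree theory, $\mathsf D$ maps $\mathbb R^d$ onto the open ball of radius $2$. It maps $\{|s|\le2\}$ to a compact subset of that ball.

Hence $s^k-s^{k-1}\to0$ only for a null set of initial points.

Finally, $\mathsf D$ is bounded and $\|M^{-1}\|<1$. For $\gamma\tau\le2$ we have $|\Phi(s)|\le\|M^{-1}\|\,|s|+C$, so the iterates are bounded. ∎

### A.3 Proof of Theorem 3

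We adapt the mean-shift ascent argument [11, 23]. Under the hypotheses, $p$ and $q$ are positive, $p$ and $V$ are continuous, $q$ is $C^1$, and (4) holds everywhere.

Apply Jensen's inequality to the probability measure $t\,\mathcal N_t(s-u)\,d\omega\,d\mu/q(s)$. For any $\delta\in\mathbb R^d$,

$$\log\frac{q(s+\delta)}{q(s)}\ge-\frac{p(s)}{q(s)}\Big(V(s)\cdot\delta+\tfrac12|\delta|^2\Big).$$

The point $s^k=Hx^k$ is the projection of $s^{k-1}-\gamma\tau V(s^{k-1})$ onto the compact convex set $H\mathcal C$. For $\delta=s^k-s^{k-1}$, the projection inequality gives $V(s^{k-1})\cdot\delta\le-|\delta|^2/(\gamma\tau)$. Since $q\le Tp$,

$$h(x^k)\le h(x^{k-1})-\frac{2-\gamma\tau}{2\gamma\tau T}\,|s^k-s^{k-1}|^2.$$

Summing over $k$ proves the stated bound and shows that $s^k-s^{k-1}\to0$.

Let $x^*$ be a limit point. By continuity, $Hx^*$ is fixed by the projected step, so $V(Hx^*)\cdot H(x-x^*)\ge0$ for all $x\in\mathcal C$. By (4), $\nabla h(x^*)$ is a positive multiple of $H^\top V(Hx^*)$. Hence $0\in\partial g(x^*)+\nabla h(x^*)$. ∎
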